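# Local Criteria for Jointly Valid Orientations at Many Targets, with and without Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal network is known only up to Markov equivalence, the orientations chosen around different variables must come from one common network. Liu et al. (2020) gave a local test of this requirement for two adjacent vertices, assuming no hidden variables and no background knowledge. We give exact criteria for any number of target vertices, both for essential graphs with background knowledge and for partial ancestral graphs, which allow hidden confounders. In both settings, a configuration is valid if and only if its restrictions to at most two targets are valid. If the targets within each undirected component are connected, the criteria are also local. In an essential graph, compatibility between the targets is decided within distance one of them. In a partial ancestral graph, validity is decided within distance three, and distance two does not suffice even for a single target.

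**Keywords:** causal networks, Markov equivalence, local criteria, background knowledge, partial ancestral graphs

## 1. Introduction

An observational study often asks about several causal quantities at once, such as the total effect of a treatment and the direct effects along a chain of mediators. In a linear model without hidden variables, these quantities are obtained from regressions once the parents of the variables involved are known. The data usually determine only a Markov equivalence class of networks, so each variable has several possible parent sets. These sets cannot be combined freely. We must decide which combinations are *valid*, meaning that they occur together in one member of the class.

For a single vertex of an essential graph, Maathuis et al. (2009) found a test that inspects only its neighbors. Fang and He (2020) and Fang et al. (2022) extended that test to background knowledge. For several vertices, Nandy et al. (2017), Perković et al. (2017) and Bang and Didelez (2023) use semi-local methods, which process whole undirected components. The main theorem of Liu et al. (2020, Theorem 6) is a local test for the two endpoints of an undirected edge, and that paper leaves hidden variables as future work. Teh (2026, Lemma 23) allows background knowledge and pairwise adjacent vertices $w_1,\dots,w_m$, for parent sets of the special form $A\cup\{w_1,\dots,w_{i-1}\}$.

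With hidden confounders, the class is represented by a partial ancestral graph (PAG). Wang et al. (2022, 2023) gave complete orientation rules for marks prescribed at a vertex, together with an exact validity test. The test examines possible descendants throughout the graph. Several vertices are handled in polynomial time by treating them in turn and reorienting the graph after each one. More general orientation knowledge was studied by Venkateswaran and Perković (2024), and complete orientation under such knowledge is NP-hard (arXiv:2612.24476).

In this paper we extend the theorem of Liu et al. (2020) to any number of targets, to background knowledge, and to hidden confounders. We show that validity never depends on more than two targets at a time. We also determine how much of the graph must be read when the targets in each component are connected: radius one in an essential graph, and exactly radius three in a PAG. To our knowledge, the radius bound for PAGs is new even for one target.

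Section 2 fixes the notation. Section 3 presents the criteria and an enumeration algorithm. Section 4 shows that the results are sharp, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. Notation and Definitions

All graphs are finite and simple. Each end of an edge carries a tail, an arrowhead or a circle, and $*$ stands for any mark. We write $\langle a,b\rangle$ for the end **at $b$** of the edge between $a$ and $b$. Thus $\langle a,b\rangle$ is an arrowhead when $a\,{*\!\!\to}\,b$. Let $B_r(Z)$ be the set of vertices within distance $r$ of $Z$, ignoring marks. Let $G[W]$ be the subgraph induced by $W$, with its marks retained.

A triple $(a,b,c)$ is *unshielded* if $a$ and $c$ are distinct, nonadjacent, and both adjacent to $b$. The vertex $b$ is a *collider* in $a\,{*\!\!\to}\,b\,{\leftarrow\!\!*}\,c$. A *collider path* is a path whose interior vertices are all colliders, and a single edge counts as one. It is *minimal* if no proper subsequence with the same endpoints is a collider path. A path $w_0,\dots,w_m$ is *possibly directed* if no $\langle w_{i+1},w_i\rangle$ is an arrowhead. Every vertex is its own ancestor and descendant.

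An *essential graph* $G^*$ represents a Markov equivalence class $[G^*]$ of directed acyclic graphs (DAGs). Its *components* are the connected components of its undirected edges, and $ne(v)$ is the set of vertices joined to $v$ by such edges. The components are chordal induced subgraphs. The members of $[G^*]$ are exactly the graphs obtained by orienting each component acyclically and without unshielded colliders (Andersson et al., 1997).

For hidden variables we use maximal ancestral graphs (Richardson and Spirtes, 2002) and assume no selection bias. A graph with directed and bidirected edges is *ancestral* if $b$ is not an ancestor of $a$ whenever $a\,{*\!\!\to}\,b$. An *inducing path* is a collider path between nonadjacent vertices on which each interior vertex is an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ancestral graph with no inducing path.

The PAG $P$ of a Markov equivalence class $[P]$ of MAGs shows the marks shared by all members and has circles elsewhere. Its edges have the forms $\to$, $\leftrightarrow$, ${\circ\!\!\to}$ and ${\circ\!\!-\!\!\circ}$. The last are *circle edges*, and their connected components are the *components* of $P$. In a PAG, $ne(v)$ is the set of vertices $a$ for which $\langle a,v\rangle$ is a circle.

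**Definition 1 (Configuration)** *Let $T$ be a nonempty set of target vertices. A configuration $S$ assigns a set $S(t)\subseteq ne(t)$ to each $t\in T$. A member of the class realizes $S$ if, for all $t\in T$ and $a\in ne(t)$, the end $\langle a,t\rangle$ is an arrowhead in that member exactly when $a\in S(t)$. The configuration is valid if some member realizes it.*

**Definition 2 (Cohesive set)** *A vertex set is cohesive if its intersection with each component is empty or connected.*

Single vertices and adjacent pairs are cohesive. Any set can be made cohesive by adding connecting paths within components.

## 3. Local Criteria for the Validity of a Configuration

We treat essential graphs in Section 3.1 and PAGs in Section 3.2. Section 3.3 uses the criteria to list all valid configurations.

### 3.1. Essential Graphs with Background Knowledge

The case of one target without background knowledge is well known.

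**Lemma 3 (Maathuis et al., 2009, Lemma 3.1)** *A configuration on one target $t$ is valid for $G^*$ if and only if $S(t)$ is a clique.*

We describe background knowledge $\mathcal K$ by giving each vertex $v$ a family $\mathcal K_v$ of permitted parent sets, closed under taking subsets. A configuration is *$\mathcal K$-valid* if it is realized by a member of $[G^*]$ in which $pa(v)\in\mathcal K_v$ for every $v$.

This covers required edge directions and bounds on in-degrees. It also covers the clause "$v$ has a child in $Q$", for a set $Q$ of vertices adjacent to $v$, because that clause says $Q\not\subseteq pa(v)$. Fang et al. (2022) show that such clauses express all direct, ancestral and non-ancestral pairwise knowledge.

For a target $t$, put $F_t=\{t\}\cup S(t)$. Let $R_t$ be the set of vertices reached from $t$ by undirected paths that avoid $S(t)$, including $t$ itself.

**Theorem 4** *A configuration $S$ on $T$ is $\mathcal K$-valid for $G^*$ if and only if*

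- **(D1)** *its restriction to each single target is $\mathcal K$-valid, and*
- **(D2)** *for all distinct $s,t\in T$, either $R_s\cap F_t=\emptyset$ or $R_t\cap F_s=\emptyset$.*

*If $Z\supseteq T$ is cohesive, then (D2) holds in $G^*$ if and only if it holds in $G^*[B_1(Z)]$.*

Condition (D2) does not involve $\mathcal K$. Knowledge can exclude a parent set of one target, but it creates no further conflict between targets. Condition (D1) is decided by Lemma 3 or, once the knowledge has been incorporated into the graph, by the single-vertex rules of Fang and He (2020) and Fang et al. (2022).

**Corollary 5** *Let $X-Y$ be an edge of $G^*$, with $X\in S(Y)$ and $Y\notin S(X)$. The configuration on $\{X,Y\}$ is $\mathcal K$-valid if and only if $S(X)$ and $S(Y)$ are separately $\mathcal K$-valid and no undirected path inside $ne(X)\setminus S(Y)$ joins $Y$ to $S(X)$.*

Without knowledge, this is the situation of Theorem 6 in Liu et al. (2020). Their conditions on cycles in $ne(X)\cup ne(Y)$ are replaced here by one search in $ne(X)$. For larger target sets, it is not enough to apply their theorem to every edge between targets.

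**Example 1** *Let $G^*$ be the path $s-w-t$ together with a vertex $u$ joined to all three by undirected edges. Put $S(u)=\emptyset$ and $S(s)=S(t)=\{u\}$. The restrictions to $\{u,s\}$ and $\{u,t\}$ are valid. However, $t\in R_s$ and $s\in R_t$, so the whole configuration is invalid.*

### 3.2. Partial Ancestral Graphs

Let $S$ be a configuration for a PAG $P$. For a target $t$, let $D_t$ be the set of vertices reached from $t$ by possibly directed paths that avoid $S(t)$, including $t$ itself.

**Definition 6 (Seeds and fixed tails)** *An end $\langle a,b\rangle$ that is not an arrowhead in $P$ is a seed of $t$*

- *of type I, if $a\in S(t)$ and $b\in D_t$;*
- *of type II, if $a=t$, the edge is a circle edge, and $b\notin S(t)$.*

*The fixed tails are the tails of $P$ and the ends $\langle b,t\rangle$ with $t\in T$ and $b\in ne(t)\setminus S(t)$.*

The seeds are arrowheads that a target forces directly. These arrowheads and the set $D_t$ come from Wang et al. (2022, 2023), and conditions (M1) and (M2) below adapt their single-vertex conditions. All seeds are computed in the original PAG. The following is our main result.

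**Theorem 7** *A configuration $S$ on $T$ is valid for $P$ if and only if the following three conditions hold.*

- **(M1)** *No seed is a fixed tail.*
- **(M2)** *There is no sequence $a,b_1,\dots,b_m,a'$ with $m\ge1$ in which consecutive $b_i$ are joined by circle edges, all consecutive triples are unshielded, and both $\langle a,b_1\rangle$ and $\langle a',b_m\rangle$ are seeds.*
- **(M3)** *There are no targets $s,t$, possibly equal, and path $x,u_1,\dots,u_r,y$, with $r\ge2$ and $x,y$ nonadjacent, such that:*
  1. *$\langle x,u_1\rangle$ is a type I seed of $s$, and $\langle y,u_r\rangle$ is a type I seed of $t$;*
  2. *the path becomes a collider path when the seeds of $s$ and $t$ are added to $P$ as arrowheads;*
  3. *every $u_h$ is adjacent to $y$, and no $\langle y,u_h\rangle$ is an arrowhead in $P$.*

*If $Z\supseteq T$ is cohesive, then (M1)–(M3) all hold in $P$ if and only if they all hold in $P[B_3(Z)]$, with the sets $D_t$ computed in that subgraph.*

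The conditions can be checked in polynomial time. Condition (M1) needs one graph search per target, and (M2) needs a search over edge ends. Once $s,t,x,u_1,u_r,y$ are fixed, (M3) asks for a bidirected path inside a given vertex set.

**Corollary 8** *Let $\mathcal E$ be a possibly empty set of required directed edges. Some member of $[P]$ contains $\mathcal E$ and realizes $S$ if and only if this is true for every restriction of $S$ to one or two targets.*

The next example shows why (M3) is needed.

**Example 2** *Let $P$ have circle edges between all pairs of $x,s,t,y$ except $\{x,y\}$. Put $S(s)=\{x,t\}$ and $S(t)=\{s,y\}$. Then $D_s=\{s,y\}$ and $D_t=\{t,x\}$, and (M1) and (M2) hold. The path $x,s,t,y$ violates (M3). In a realization it would be an inducing path, since $s\to y$ and $t\to x$.*

### 3.3. Finding All Valid Configurations

Algorithm 1 combines single-target choices using only tests on pairs. For an essential graph, "valid" may be read as "$\mathcal K$-valid".

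> **Algorithm 1** Local enumeration of configurations
>
> **Input:** Targets $t_1,\dots,t_k$, a cohesive set $Z$ containing them, and $G^*[B_1(Z)]$ or $P[B_3(Z)]$.
>
> **Output:** All valid configurations.
>
> 1. For each $i$, form the list $\mathcal L_i$ of sets that are valid for $t_i$ alone, using (D1) or Theorem 7.
> 2. Choose $S(t_1),\dots,S(t_k)$ in order by depth-first search. Accept $S(t_i)\in\mathcal L_i$ if each pair $\{t_j,t_i\}$ with $j<i$ satisfies (D2), respectively (M1)–(M3), in the input subgraph.
> 3. Output every accepted choice of all $k$ sets.

**Remark 9** *By Theorems 4 and 7 and Corollary 8, every accepted partial configuration is realized by some member. That member supplies a continuation, so the search has no dead ends. After Step 1, at most $O(k\sum_i|\mathcal L_i|)$ pair tests separate consecutive outputs.*

*In a linear Gaussian DAG model, the total effect of $X$ on $Y$ is determined by the distribution and $pa(X)$, and the direct effect by the distribution and $pa(Y)$. Algorithm 1 therefore yields exactly the jointly possible values of all total and direct effects among the targets.*

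## 4. Sharpness of the Criteria

We first show that no criterion can replace the radius three in Theorem 7 by two.

**Proposition 10** *For every $k\ge1$ there are PAGs $P$ and $P'$, a cohesive set $T$ of $k$ targets, and a configuration $S$ such that $P[B_2(T)]=P'[B_2(T)]$, while $S$ is valid for $P'$ and invalid for $P$.*

Without cohesion, no fixed radius is enough in either setting.

**Example 3** *Fix $r\ge 1$ and take a path of undirected edges or of circle edges. Choose $s$ and $t$ at distance more than $2r+1$ from each other and from both ends. Put $S(t)=\emptyset$ and $S(s)=\{a\}$, where $a$ is a neighbor of $s$. All edges must point away from $t$, so $S$ is valid exactly when $a$ lies between $s$ and $t$. The two choices of $a$ give isomorphic configurations on $B_r(\{s,t\})$.*

Theorem 4 permits ancestral knowledge. Corollary 8 cannot be extended to such knowledge, even if "two" is replaced by a larger constant.

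**Example 4** *Take a clique on $v,a_1,\dots,a_k,t_1,\dots,t_k$ and a vertex $w$ adjacent exactly to the $a_i$. This graph is chordal, so placing circles at all ends gives a PAG. Require that $v$ be an ancestor of $w$, and put $S(t_i)=\{a_i\}\cup\{t_j:j\ne i\}$.*

*A realization has $a_i\,{*\!\!\to}\,t_i\to v$ for every $i$. Hence no $a_i$ is a descendant of $v$, and the requirement fails.*

*Now drop one target, say $t_k$. Use the directed edges $t_i\to v$ and $t_i\to a_j$ for $i<k$ and $j\ne i$, the edge $v\to a_k$, and all edges $a_j\to w$. Make the other edges bidirected. This graph is ancestral and has no collider path between nonadjacent vertices, so it belongs to the class by fact (F1) in Appendix A. It realizes the remaining configuration and meets the requirement.*

## 5. Conclusions and Discussions

We have given exact criteria for the joint validity of orientations at any number of targets. Every obstruction involves at most two targets. For cohesive targets, conflicts are visible within radius one in an essential graph and within radius three in a PAG, and the latter radius is optimal.

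The criteria take the marks of the essential graph or PAG as given. They do not say which independence tests are needed to learn those marks. With hidden confounders, the marks at the targets need not determine a causal effect, so Theorem 7 settles the validity step but not identification. Selection bias, which introduces undirected edges into MAGs, is not treated here.

## Appendix A. Detailed Proofs

We begin with two standard properties of chordal graphs (see Farber and Jamison, 1986).

**Lemma 11** *Let $H$ be a chordal graph.*

1. *A walk whose consecutive triples are all unshielded is a chordless path.*
2. *Let $C$ be a connected vertex set, and let $W$ consist of $C$ and its neighbors. A chordless path with both ends in $W$ lies in $W$.*

**Proof** For part 1, suppose that $w_i,w_j$ are equal or adjacent with $j-i\ge2$, and choose $j-i$ smallest. Then $j-i\ge3$. Equality would make $w_i,w_{j-1}$ a closer such pair. Hence $w_i,\dots,w_j$ is a chordless cycle of length at least four, a contradiction.

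For part 2, suppose that a subpath $x,z_1,\dots,z_p,y$ with $p\ge1$ has only its ends in $W$. Then $x$ and $y$ are nonadjacent and lie outside $C$. Take a shortest path from $x$ to $y$ with interior in $C$. No $z_i$ is adjacent to $C$, so the two paths form a chordless cycle of length at least four. ∎

### A.1. Essential Graphs

**Proof of Theorem 4** Consider a DAG that realizes $S(t)$. A shortest undirected path from $t$ to $v\in R_t$ avoiding $S(t)$ is chordless. In the DAG it starts with an edge out of $t$ and has no collider, so it is directed. Thus every vertex of $R_t$ is a descendant of $t$. No vertex of $R_t$ can then have a child in $S(t)$, so $R_t$ is closed under taking children within its component.

*Necessity.* Condition (D1) is clear. If $R_s$ meets $F_t$, then $s$ is an ancestor of $t$ in any realization. Acyclicity gives (D2).

*Sufficiency.* We first show that, for distinct targets,
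$$R_t\cap F_s\ne\emptyset\quad\Longrightarrow\quad R_s\subsetneq R_t. \tag{1}$$
By (D2), $R_s$ avoids $F_t$, and in particular $s\notin S(t)$. The vertex $s$ lies in $R_t$ or has a neighbor there, so $s\in R_t$. Since $R_s$ is connected and avoids $S(t)$, it is contained in $R_t$. It does not contain $t$, which proves (1).

For each target $t$, choose a member $G_t$ that satisfies $\mathcal K$ and realizes $S(t)$. Fix a component $K$. For $v\in K$, call $Q\subseteq ne(v)$ *admissible* if it is a clique and $pa_{G^*}(v)\cup Q\in\mathcal K_v$. Subsets of admissible sets are admissible. The parents of $v$ within $K$ in any $G_t$ form an admissible set.

We orient $K$ by removing sinks, in the manner of Dor and Tarsi (1992). We claim that every nonempty $U\subseteq K$ has a vertex $v$ such that

- (i) $ne(v)\cap U$ is admissible for $v$;
- (ii) $v\notin S(s)$ for every target $s\in U$;
- (iii) if $v$ is a target, then $ne(v)\cap U\subseteq S(v)$.

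If $U$ contains no target, take its last vertex in a topological order of any $G_t$. Otherwise choose a target $t\in U$ with $|R_t|$ smallest. Let $v$ be the last vertex of $U\cap R_t$ in a topological order of $G_t$. By the closure property above, $v$ has no child in $U$, which gives (i). By (1) and the choice of $t$, we have $v\notin F_s$ for every other target $s\in U$. Also $v\notin S(t)$, so (ii) holds. If $v$ is a target, it must be $t$, and (iii) holds because $G_t$ realizes $S(t)$.

Starting from $U=K$, direct all edges between $v$ and $U\setminus\{v\}$ into $v$, remove $v$, and repeat. The resulting orientation is acyclic. By (i) it has no unshielded collider and satisfies $\mathcal K$. By (ii) and (iii), the parents of each target $t$ within $K$ are exactly $S(t)$. Doing this in every component gives the required member.

*Locality.* Suppose that $v\in R_s\cap F_t$, so that $s$ and $t$ lie in one component $K$. A shortest undirected path from $s$ to $v$ avoiding $S(s)$ is chordless. Its ends lie in the connected set $Z\cap K$ or are adjacent to it. By Lemma 11 the path lies in $B_1(Z)$. Hence $R_s\cap F_t$ is unchanged in the subgraph. ∎

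**Proof of Corollary 5** We have $X\in R_X\cap F_Y$ and $X\notin R_Y$, so (D2) says that $R_Y\cap S(X)=\emptyset$. A shortest undirected path from $Y$ to $S(X)$ avoiding $S(Y)$ is chordless and avoids $X$. Lemma 11 with $C=\{X\}$ places it in $ne(X)$. ∎

### A.2. Partial Ancestral Graphs

We use four published facts.

- **(F1)** Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths (Zhao et al., 2005). Hence a minimal collider path of any member, and in particular an unshielded collider, is a collider path in $P$.
- **(F2)** If $a\,{*\!\!\to}\,b$ in $P$ and $\langle c,b\rangle$ is a circle, then $a\,{*\!\!\to}\,c$ is an edge of $P$ (Zhang, 2008, Lemma A.1).
- **(F3)** The circle edges form a chordal graph. Replace every ${\circ\!\!\to}$ by $\to$, and orient the circle edges acyclically without unshielded colliders. The result is a member of $[P]$ (Zhang, 2008, Lemma 4.1 and Theorem 2).
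- **(F4)** If $P$ has a possibly directed path from $b$ to $a$, it has no edge $a\,{*\!\!\to}\,b$ (Maathuis and Colombo, 2015, Lemma 7.5).

We often use the following consequence of (F1). If $(a,b,c)$ is unshielded and is not a collider in $P$, then every member with $a\,{*\!\!\to}\,b$ has $b\to c$. We call this *propagation*.

**Lemma 12** *The following hold in a PAG $P$.*

1. *A possibly directed path with both ends in one component consists of circle edges. In particular, components are induced subgraphs.*
2. *If $p\,{*\!\!\to}\,b$, then $p$ is adjacent to every vertex in the component of $b$.*
3. *Let $x,u_1,\dots,u_r,y$ be a path with $x,y$ nonadjacent. Suppose that every $u_h$ is adjacent to $y$ and no $\langle y,u_h\rangle$ is an arrowhead in $P$. Then the path is not a collider path in any member. If also $r\ge2$ and $u_1,\dots,u_{r-1}$ are colliders on it in $P$, then $u_r\to y$ in $P$.*

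**Proof** For part 1, return from the end of the path to its start along circle edges. An arrowhead on the resulting closed possibly directed walk would contradict (F4). Part 2 follows by applying (F2) along circle edges.

For part 3, suppose that the path is a collider path in a member. A minimal collider subsequence has an interior vertex, so it ends with $u_h,y$ for some $h$. By (F1), $\langle y,u_h\rangle$ is an arrowhead in $P$, a contradiction.

For the last assertion, suppose that some member has $y\,{*\!\!\to}\,u_h$, with $h$ smallest for that member. If $h=r$, then $u_{r-1}\to y\,{*\!\!\to}\,u_r$, and ancestrality gives $u_{r-1}\,{*\!\!\to}\,u_r$. In every case $x,u_1,\dots,u_h,y$ is a collider path, contrary to the first assertion. Thus all members have $u_r\to y$. ∎

**Lemma 13** *A shortest possibly directed path from $t$ to $b\in D_t$ avoiding $S(t)$ is chordless. Every seed of $t$ is an arrowhead in every member that realizes $S(t)$.*

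**Proof** By (F4), a chord has no arrowhead at its earlier end, so it would shorten the path. In a member realizing $S(t)$, the first edge of the path points away from $t$, and propagation makes the path directed. Hence $D_t$ consists of descendants of $t$.

For a type I seed $\langle a,b\rangle$, the edge $b\to a$ would make $t$ an ancestor of $a$, although $a\,{*\!\!\to}\,t$. For a type II seed, the other end of the edge is a prescribed tail. ∎

**Proof of Theorem 7**

**Necessity.** In a realization, all seeds are arrowheads by Lemma 13. This gives (M1). No triple in a sequence violating (M2) is a collider in $P$. Propagation would give $b_1\to\cdots\to b_m\to a'$, contradicting the seed $\langle a',b_m\rangle$. Condition (M3) follows from Lemma 12(3).

**Sufficiency.** Let $A$ be the smallest set of ends that contains all seeds and is closed under the following rule:

> If $\langle a,b\rangle\in A$, the triple $(a,b,c)$ is unshielded, and $b,c$ are joined by a circle edge, then $\langle b,c\rangle\in A$.

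An end produced by the rule is called *derived*. By (M1), all ends in $A$ are circles of $P$. Turn them into arrowheads to obtain a graph $E$. Call a circle edge of $P$ *free* if neither of its ends is in $A$.

Fix $N\in[P]$ and a topological order $\sigma$ of its directed edges. Obtain $M$ from $E$ by directing the free edges along $\sigma$ and turning all remaining circles into tails. The graph $M$ has only directed and bidirected edges, and it keeps every arrowhead and tail of $P$. We show in five steps that $M$ realizes $S$ and lies in $[P]$.

*Step 1: Every unshielded collider of $M$ is a collider in $P$.*

Let $(a,b,c)$ be an unshielded collider of $M$. If one of its ends at $b$ is an arrowhead in $P$, the other is not a circle by (F2), so both are arrowheads. Suppose instead that both are circles. There are three cases, each of which is impossible.

- If both edges are free, then $b$ follows $a$ and $c$ in $\sigma$. The triple is then a collider in $N$, and hence in $P$.
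- If just one edge is free, say the one between $b$ and $c$, then $\langle a,b\rangle\in A$. The rule gives $\langle b,c\rangle\in A$, so that edge is not free.
- If neither edge is free, both ends are in $A$. Trace each back to a seed and join the two derivations at $b$. The resulting sequence violates (M2).

This proves Step 1. It follows that
$$\text{if }\langle b,c\rangle\text{ is derived, then }b\to c\text{ in }M. \tag{2}$$

*Step 2: $M$ has the marks prescribed by $S$.*

For $a\in S(t)$, the end $\langle a,t\rangle$ is a seed. Now let $b\in ne(t)\setminus S(t)$. By (M1), $\langle b,t\rangle$ is not a seed. If the edge is $t\,{\circ\!\!\to}\,b$, it is not free and has no derived end. If it is a circle edge, then $\langle t,b\rangle$ is a seed. The edge is therefore not free, and $\langle b,t\rangle$ is not derived, by (2). In both cases $t\to b$ in $M$.

Thus type II seeds, like derived ends, lie on directed edges of $M$. Consequently,
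$$\text{each end of a bidirected edge of }M\text{ is an arrowhead of }P\text{ or a type I seed.} \tag{3}$$

*Step 3: $M$ is ancestral.*

The definition of $D_t$ gives the following for adjacent vertices $v,w$:
$$\text{if }v\in D_t\text{ and }w\notin D_t,\text{ then }\langle w,v\rangle\text{ is an arrowhead of }P\text{ or a seed of }t. \tag{4}$$
Write $b\leadsto a$ if $E$ has a possibly directed path from $b$ to $a$, allowing length zero. This relation is transitive. We claim that $a\,{*\!\!\to}\,b$ in $E$ excludes $b\leadsto a$.

For arrowheads of $P$, this is (F4). By (4), no possibly directed path of $E$ leaves $D_t$, which settles type I seeds. For a type II seed $\langle t,b\rangle$, a possibly directed path from $b$ to $t$ would end with $v,t$ for some $v\in D_t\setminus\{t\}$. In $P$ this edge has no arrowhead at $v$, and none at $t$ by (F4). So $\langle t,v\rangle$ is a type II seed, and the path is not possibly directed in $E$.

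For derived ends, use induction on the derivation. Let $\langle b,c\rangle$ be derived from $\langle a,b\rangle$, where $b\not\leadsto a$. Suppose that $c=c_0,\dots,c_m=b$ is possibly directed in $E$. By Lemma 12(1), its edges are circle edges of $P$. By (2), $b\leadsto c_h$ for every $h$, so $c_h\not\leadsto a$. Hence $c_h\ne a$, and any edge between $a$ and $c_h$ has an arrowhead at $c_h$ in $E$.

The vertex $a$ is adjacent to $c_m$ but not to $c_0$. Choose $h$ so that $a$ is adjacent to $c_{h+1}$ but not to $c_h$. By (F2), $\langle a,c_{h+1}\rangle$ is not an arrowhead of $P$, so it lies in $A$. The rule gives $\langle c_{h+1},c_h\rangle\in A$, contradicting the choice of the path. The claim follows.

Now suppose that $M$ has $a\,{*\!\!\to}\,b$ and a directed path from $b$ to $a$. By the claim, the edge between $a$ and $b$ is free, so it closes a directed cycle. The claim then shows that every edge of this cycle is free. This contradicts the ordering $\sigma$.

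*Step 4: Every minimal collider path of $M$ is a collider path in $P$.*

Let $\pi=(v_0,\dots,v_{k+1})$ be a minimal collider path of $M$. By minimality, every chord of $\pi$ has a tail at an interior vertex of $\pi$. Call $i\in\{1,\dots,k\}$ *bad* if $v_i$ is not a collider on $\pi$ in $P$. For bad $i$, Step 1 shows that $v_{i-1}$ and $v_{i+1}$ are adjacent. So exactly one of the following holds in $M$:

- $i\ge2$ and $v_{i-1}\to v_{i+1}$, in which case $i$ is *right-bad*;
- $i\le k-1$ and $v_{i+1}\to v_{i-1}$, in which case $i$ is *left-bad*.

Let $i$ be right-bad and put $y=v_{i+1}$. Let $j<i$ be the largest index such that $j=0$ or $v_j\to y$ is not an edge of $M$. Then $j\le i-2$, and $v_{j+1},\dots,v_{i-1}$ are parents of $y$ in $M$. We establish four properties.

(a) *The vertices $v_j$ and $y$ are nonadjacent.* Since $v_j\,{*\!\!\to}\,v_{j+1}\to y$, ancestrality would put an arrowhead at $y$ on a chord between them. That chord would have to be $v_j\to y$ with $j\ge1$, contrary to the choice of $j$.

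(b) *The end $\langle y,v_i\rangle$ is not an arrowhead in $P$.* If it were, then $\langle v_{i-1},v_i\rangle$ would not be one, because $i$ is bad. The path $v_i,v_{i-1},y$ would be possibly directed in $P$, contradicting (F4).

(c) *The end $\langle y,v_i\rangle$ is a type I seed of some target $t$, and $\langle v_{i-1},v_i\rangle$ is an arrowhead of $P$ or a seed of the same target.* Since $v_i\,{*\!\!\to}\,v_{i-1}\to y$, ancestrality excludes $y\to v_i$. Thus $v_i\leftrightarrow y$ in $M$. By (3) and (b), $v_i\in D_t$ and $y\in S(t)$ for some $t$. Since $v_{i-1}\to y$ in $M$, (4) gives $v_{i-1}\notin D_t$. Now apply (4) to the edge between $v_i$ and $v_{i-1}$.

(d) *Some index strictly between $j$ and $i$ is bad.* Otherwise, by (a) and (b), Lemma 12(3) applies to $v_j,\dots,v_i,y$ and gives $v_i\to y$ in $P$. This is impossible, because $M$ keeps the tails of $P$.

The mirror images of (a)–(d) hold for left-bad indices.

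Suppose that a bad index exists. By the mirror image of (d), the largest one is right-bad. Let $i$ be the smallest right-bad index, with $j$ and $y$ as above. By (d), the largest bad index $l<i$ exists and satisfies $l>j$. It is left-bad. Put $x=v_{l-1}$. Since $i$ is the first bad index after $l$, the mirror image of (d) shows that $v_{l+1},\dots,v_i$ are parents of $x$.

If $j<l-1$, then $v_i\to x\to y\,{*\!\!\to}\,v_i$, contrary to Step 3. Hence $x=v_j$, and $x,y$ are nonadjacent by (a). Consider the path $x,v_l,\dots,v_i,y$. The indices strictly between $l$ and $i$ are not bad, so (c) and its mirror image give items 1 and 2 of (M3). Item 3 follows from (b) and the edges $v_h\to y$ for $l\le h<i$. This violates (M3), so no index is bad.

*Step 5: $M\in[P]$.*

Obtain $L$ from $P$ by replacing ${\circ\!\!\to}$ by $\to$ and directing all circle edges along a topological order of $M$. Every arrowhead of $L$ is an arrowhead of $M$. By Step 1 the circle edges receive no unshielded collider, so $L\in[P]$ by (F3). Also, every directed edge of $M$ is a directed edge of $L$.

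If $M$ had an inducing path, a minimal collider subsequence of it would also be inducing. By Step 4 that subsequence would be an inducing path in $L$, which is impossible. Thus $M$ is a MAG.

Every collider path of $L$ is a collider path of $M$, and every minimal collider path of $M$ is a collider path of $L$. The two graphs therefore have the same minimal collider paths. By (F1), $M\in[P]$.

**Locality.** Put $W=B_3(Z)$. A seed computed in $P[W]$ is a seed in $P$, so a violation in $P[W]$ is a violation in $P$. Conversely, assume that $P[W]$ has no violation.

We claim that, for every seed $\langle a,b\rangle$ of $t$ in $P$, some possibly directed path from $t$ to $b$ avoids $S(t)$ and lies in $B_2(Z)$. For type II, use the edge itself. For type I, let $t=w_0,\dots,w_m=b$ be a shortest possibly directed path avoiding $S(t)$. It is chordless by Lemma 13, and it remains possibly directed when $a$ is appended. By (F4), no edge between $a$ and a vertex $w_i$ has an arrowhead at $w_i$ in $P$.

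Suppose that some vertex of the path is not adjacent to $a$. Let $w_{i+1}$ be the first such vertex, and let $w_j$ be the next vertex adjacent to $a$. These indices exist because $w_0$ and $w_m$ are adjacent to $a$. All consecutive triples of $a,w_i,\dots,w_j,a$ are unshielded, and none is a collider in $P$. In a member with $a\,{*\!\!\to}\,w_i$, propagation would give $w_i\to\cdots\to w_j\to a$, contradicting ancestrality. Therefore $\langle a,w_i\rangle$ is a tail of $P$.

However, $w_0,\dots,w_i$ are adjacent to $a\in B_1(Z)$. So $\langle a,w_i\rangle$ is a seed in $P[W]$, which violates (M1) there. We conclude that the whole path is adjacent to $a$, and the claim follows.

Thus $P$ and $P[W]$ have the same seeds, and (M1) holds in $P$. On a path violating (M3), we have $x,y\in B_1(Z)$ and every $u_h$ is adjacent to $y$. Such a path lies in $B_2(Z)$, so (M3) holds in $P$.

Finally, suppose that $a,b_1,\dots,b_m,a'$ violates (M2) in $P$, with seeds belonging to $s$ and $t$. We have $a,a'\in B_1(Z)$. By Lemma 11(1), $b_1,\dots,b_m$ is a chordless path in a component $K$. The claim provides possibly directed paths in $B_2(Z)$ from $s$ to $b_1$ and from $t$ to $b_m$.

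- If $s\notin K$, the first path enters $K$ by an edge $p\,{*\!\!\to}\,b$ with $p\in B_2(Z)$. By Lemma 12(2), $K\subseteq B_3(Z)$. The same holds if $t\notin K$.
- If $s,t\in K$, both paths lie in $K$ by Lemma 12(1). Together with $Z\cap K$, they form a connected subset of $K\cap B_2(Z)$ containing $b_1$ and $b_m$. By Lemma 11(2), all $b_i$ lie in $B_3(Z)$.

In either case the violation occurs in $P[W]$, a contradiction. ∎

**Proof of Corollary 8** Necessity is clear. For sufficiency, note that the seeds and prescribed tails of $t$ depend only on $P$ and $S(t)$. Each violation of (M1)–(M3) uses those of at most two targets. Hence $S$ satisfies all three conditions.

In the construction above, choose $N$ to contain $\mathcal E$. Each end in $A$ is a seed of one target $t$ or is derived from such a seed. By Lemma 13 and propagation, it is an arrowhead in every member realizing $S(t)$. One of these members contains $\mathcal E$, so no end in $A$ is the tail of a required edge. Free required edges are directed correctly by $\sigma$. Thus $M$ contains $\mathcal E$. ∎

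**Proof of Proposition 10** Let $H$ consist of the paths $z_1-\cdots-z_{k+2}$ and $b_1-b_2-b_3$, with $z_{k+2}$ joined to each $b_i$. This graph is chordal. Form $P$ by making all edges of $H$ circle edges and adding two vertices $v_1,v_3$ with
$$v_1\leftrightarrow v_3,\qquad z_j\,{\circ\!\!\to}\,v_i\ \text{ for all } j,\qquad b_i\,{\circ\!\!\to}\,v_i\qquad(i=1,3).$$
Let $P'$ be $P$ with $b_2$ deleted.

We first verify that $P$ is a PAG. Call an ancestral graph with its adjacencies *regular* if all ends at $v_1,v_3$ are arrowheads and no minimal collider path has an interior vertex in $H$. A regular graph is a MAG, because $v_1$ and $v_3$ have no children. All regular graphs have the same minimal collider paths, so by (F1) they lie in one class. Each arrowhead at $v_1$ or $v_3$ belongs to an unshielded collider and is therefore shared by the class. It remains to show that every other mark varies.

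Orient $H$ acyclically without unshielded colliders, and replace each ${\circ\!\!\to}$ by $\to$. This gives a regular graph. Since $H$ is chordal, each of its edges takes both directions among these graphs.

Next, orient $H$ in the order $z_1,\dots,z_{k+2},b_1,b_2,b_3$. Make all edges at $v_1$ bidirected, and direct the edges from $H$ into $v_3$. Consider a collider path with an interior vertex $p$ in $H$. If $p$ is $b_1$ or some $z_j$, its neighbors on the path are its unique parent and $v_1$. These are joined by a bidirected edge, so $p$ can be skipped. If $p$ is $b_2$ or $b_3$, its neighbors on the path are two adjacent parents, which must be the endpoints. In neither case is the path minimal, so the graph is regular. The symmetric construction works for $v_3$.

Thus $P$ is the PAG of this class. Deleting $b_2$ from all these graphs gives the same verification for $P'$.

Take $T=\{z_1,\dots,z_k\}$, with $S(z_1)=\{v_1,v_3\}$ and $S(z_j)=\{z_{j-1},v_1,v_3\}$ for $1<j\le k$. In $P$, the only vertex outside $B_2(T)$ is $b_2$. Hence $P[B_2(T)]=P'=P'[B_2(T)]$.

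In $P$, the sequence $v_1,b_1,b_2,b_3,v_3$ violates (M2), so $S$ is invalid. In $P'$, direct the tree $H-b_2$ away from $z_1$ and make all edges at $v_1$ and $v_3$ bidirected. For each tree vertex $p$, any two vertices with arrowheads into $p$ are joined by a bidirected edge. This graph is therefore regular, and it realizes $S$. ∎
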